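# Close Pairs and Eigenvector Localization in Random Distance and Neural Tangent Kernel Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix of pairwise distances between $n$ random points is dense, and its entries grow with distance. In 2003, Bogomolny, Bohigas and Schmit predicted that its eigenvectors with eigenvalues near zero are nevertheless strongly localized. We prove this for the Euclidean distance in every dimension $d$. For small fixed $\varepsilon$, about $c_*\varepsilon^dn$ eigenvalues have modulus at most $\varepsilon n^{-1/d}$, with $c_*$ explicit. Their eigenvectors are localized at the scale of the spacing between points. All but a fraction that vanishes with $\varepsilon$ are close to a vector $(e_i-e_j)/\sqrt2$. The same holds for the Laplace kernel and for ReLU neural tangent kernels of any depth on data manifolds without antipodal points. The proof starts from the close-pair mechanism behind the Label-NTK alignment of Marreddy and Liu and extends it to all length scales.

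## 1 Introduction

Kernel matrices of random points appear in physics as Euclidean random matrices [16], in metric geometry as distance matrices [23], and in learning theory as neural tangent kernel (NTK) matrices [11]. In fixed dimension their leading eigenvalues are well understood, because they approximate those of an integral operator [14]. That approximation says little about the eigenvectors at the other end of the spectrum.

Following questions of Vershik, Bogomolny, Bohigas and Schmit [5] studied this end for distance matrices. Using heuristics and simulations, they predicted that the eigenvalue density behaves like $|\lambda|^{d-1}$ near zero. They also predicted that the eigenvectors there are strongly localized at close pairs of points, with participation ratio independent of $n$. On an interval they reduced the problem to a tridiagonal Anderson model. For $d\ge2$ we know of no proof of localization.

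Perturbation theory does not suffice. In the relevant window, the eigenvalue spacing relative to the eigenvalues themselves is of order $1/n$, while the error of a two-point approximation does not tend to zero with $n$. Distant pairs could therefore mix, and the matrix entries that connect them are large. This leads to our question:

> *Does a positive fraction of the eigenvectors of a random distance matrix remain localized as $n\to\infty$?*

We show that it does. Our starting point comes from Marreddy and Liu [15]. They explain the Label-NTK alignment by noting that two inputs at distance $\theta$ create an eigenvalue of order $\theta$, and that a Lipschitz label has a projection of the same order on its eigenvector. We apply this observation to *the rows of the kernel itself*, which are Lipschitz. The field of a close pair, divided by its eigenvalue, is then bounded, and its distant part is a smooth label that the bottom eigenvectors barely see. A multiscale argument controls the remaining resonances.

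**Theorem 1.1** (Informal version of Theorems 3.4, 4.1 and 5.1). *For small fixed $\varepsilon$, a fraction about $c_*\varepsilon^d$ of the eigenvalues satisfy $|\lambda|\le\varepsilon n^{-1/d}$. Their eigenvectors are localized at scale $n^{-1/d}$, and most have participation ratio close to $2$.*

**Our contributions.**

- We prove the predicted power law for the number of small eigenvalues, with its exact constant.
- We prove localization for a number of eigenvectors proportional to $n$, in every dimension.
- We identify most of these eigenvectors individually as two-point vectors.

### 1.1 Related works

**Spectra of kernel matrices:** The results of [14, 6] treat eigenvalues on scales far above $n^{-1/d}$. The smallest eigenvalue is bounded in terms of the separation of the points in [3] for distance matrices and in [12] for the NTK. Bounds on the rest of the spectrum appear in [7, 4]. None of these works proves localization. The pair picture appears heuristically in [5], and for fixed $n$ in [15]. We also use interpolation by disjoint bumps, as in [18].

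**Anderson localization:** Our induction follows the multiscale strategy of [9, 8]. Power-law hopping is treated in [1, 20] for lattice operators with an independent random diagonal, and Poisson potentials are treated in [10] for a local operator. Our matrices have a constant diagonal, and moving one point changes a whole row. Our Wegner estimate [24] draws on the vector-field method of Klopp [13] and on positive commutators with dilations, as in Mourre [17].

## 2 Background

**Assumption 2.1** (Data). $M\subset\mathbb R^D$ is a compact smooth $d$-dimensional submanifold without boundary, and $\Omega$ is either $M$ or a Lipschitz domain in $M$. The points $x_1,\dots,x_n$, $n\ge2$, are independent, with a density $p$ on $\Omega$ that is Lipschitz and bounded away from zero.

This includes the cube $[0,1]^d$, viewed as a flat piece of a closed hypersurface.

**Assumption 2.2** (Kernel). $K_{ij}=F(|x_i-x_j|)$, where $F$ is smooth on $[0,\operatorname{diam}M]$ and $\alpha:=-F'(0)>0$. In addition, one of the following holds.

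- **(D)** $F(t)=-t$, so that $-K$ is the distance matrix.
- **(P)** $\iint F(|x-x'|)f(x)f(x')\,dx\,dx'>0$ for every nonzero real $f\in L^2(M)$.

Case (P) includes the Laplace kernel. It also includes the ReLU NTK of any depth when $M$ lies in the unit sphere and has no antipodal points (Appendix A.1).

In case (D), $K$ is nonsingular with exactly one negative eigenvalue [19]. Its modulus is at least $n^{-1}\sum_{i,j}|x_i-x_j|$. By Hoeffding's inequality this exceeds $cn$ outside an event of probability $e^{-cn}$. We discard that event, which contributes $O(1)$ to each expected sum over eigenvectors below.

Let $(\lambda_k,v_k)$ be orthonormal eigenpairs of $K$. Put
$$h=n^{-1/d},\qquad \mathcal I_\varepsilon=\{k:0<\lambda_k\le\varepsilon h\},\qquad w_{ij}=(e_i-e_j)/\sqrt2 .$$
Constants depend only on $M,\Omega,p,F$. The next statement motivates our approach, but our proofs do not depend on it.

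**Proposition 2.3** (Informal version of Section 3.1 of [15]). *Fix $n$ and let the angle $\theta$ between $x_i$ and $x_j$ tend to zero. The NTK matrix has an eigenvalue of order $\theta$ with eigenvector near $w_{ij}$, and Lipschitz labels have projection $O(\theta)$ on that eigenvector.*

**Rescaling.** In all lemmas and proofs, lengths are measured in units of $h$. The sample $X$ then lies in $\Omega_h\subset M_h=h^{-1}M$. The kernel becomes $k_h(x,x')=h^{-1}F(h|x-x'|)$, with Gram matrix $K/h$. We call $E_k=h/\lambda_k$ the *energy* of $v_k$.

Let $s=(d+1)/2$. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_2$ for the norms of $H^s(M_h)$, $H^{-s}(M_h)$ and $L^2(M_h)$. Balls $B(y,r)\subset M_h$ refer to the Euclidean distance. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and set $\chi_{y,r}=\chi(|\cdot-y|/r)$.

**Lemma 2.4.** *The integral operator with kernel $k_h$ has an inverse $A:H^s\to H^{-s}$. Write $a(u,g)=\langle Au,g\rangle$, $a(u)=a(u,u)$, and $a_+(u)=a(u)+C_1h^{d+1}\|u\|_2^2$ for a large constant $C_1$. The following hold uniformly in $h$.*

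*(a) $a_+(u)\asymp h\|u\|_{H^s(M)}^2$, $\ a_+(u)+\|u\|_2^2\asymp\|u\|^2$, and $|a(u,g)|^2\le Ca_+(u)a_+(g)$. The form $a$ is positive in case (P) and has negative index one in case (D).*

*(b) Off the diagonal, $|A(x,x')|\le C|x-x'|^{-2d-1}$. Hence the operator $A_r$ with kernel $\chi(|x-x'|/r)A(x,x')$ satisfies $\|A-A_r\|_{L^2\to L^2}\le Cr^{-d-1}$.*

*(c) For $1\le r\le C/h$, multiplication by $\chi_{y,r}$ is bounded on $H^{\pm s}$, and $\|[A,\chi_{y,r}]u\|_*\le C\|u\|/r$.*

*(d) If $u$ is supported in a ball of radius $r\le C/h$ and $|\nabla^ju|\le C_jr^{-j}$ for all $j\ge0$, then $a_+(u)\le C/r$.*

The proof is in Appendix A.1.

## 3 Alignment and Close Pairs

### 3.1 An alignment inequality

For a function $g$, let $\mathbf g=(g(x_i))_{i\le n}$ be its label vector.

**Lemma 3.1.** *For every $g\in H^s$,*
$$\sum_kE_k|v_k^\top\mathbf g|^2\le a(g),\qquad\qquad \sum_k|E_k|\,|v_k^\top\mathbf g|^2\le Ca_+(g).\tag{1}$$

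*Proof.* Let $Ig$ be the interpolant of $g$ in the span of the functions $k_h(\cdot,x_i)$. The first sum equals $a(Ig)$. The difference $g-Ig$ vanishes on $X$, so it is $a$-orthogonal to that span. Moreover $a(g-Ig)\ge0$. In case (D) this holds because the span contains a negative vector and $a$ has negative index one. This proves the first inequality.

The second follows at once in case (P). In case (D), the single negative term has modulus at most $(Ch/n)\,n\|g\|_\infty^2\le Ca_+(g)$, by the Sobolev embedding on $M$. ∎

Extend each eigenvector to a function $u_k=E_k\sum_jv_k(j)k_h(\cdot,x_j)$. With $\mu=\sum_i\delta_{x_i}$,
$$u_k(x_i)=v_k(i),\qquad Au_k=E_k\,\mu u_k,\qquad a(u_k,u_l)=E_k\delta_{kl}.\tag{2}$$
The label $g=k_h(z,\cdot)-k_h(x,\cdot)$ satisfies $a(g)+\|g\|_\infty\le C|z-x|$. Hence $a_+(g)\le C|z-x|$, and (1) gives
$$\sum_k\frac{|u_k(z)-u_k(x)|^2}{|E_k|}\le C|z-x|,\qquad \sum_{k:E_k\ge1}\frac{u_k(z)^2}{E_k}\le C\big(1+\operatorname{dist}(z,X)\big).\tag{3}$$

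### 3.2 The pair law

Let $\varepsilon$ be small, and put $\sigma=\varepsilon^{1/2}$ and $\beta=\varepsilon^{1/6}$. A pair $\pi=\{i,j\}$ at rescaled distance $\theta$ is *isolated* if $\theta\le\varepsilon^{3/4}$ and no third point lies within $5\sigma$ of either member. Write $w_\pi=w_{ij}$ and
$$\lambda_\pi=h^{-1}w_\pi^\top Kw_\pi=\alpha\theta\,(1+O(h\theta)).$$

**Lemma 3.2.** *If $\pi$ is isolated and $\lambda_\pi\le(1-\beta)\varepsilon$, then $\sum_{k\in\mathcal I_\varepsilon}(v_k^\top w_\pi)^2\ge1-C\beta$.*

*Proof.* Define
$$g_\pi=\frac{k_h(\cdot,x_i)-k_h(\cdot,x_j)}{\sqrt2\,\lambda_\pi},\qquad f_\pi=\chi_{x_i,\sigma}\,g_\pi,\qquad r_\pi=g_\pi-f_\pi .$$
The value $g_\pi(x)$ is the projection of the Lipschitz label $k_h(x,\cdot)$ on $w_\pi$, divided by $\lambda_\pi$. So $|g_\pi|\le C$. Similarly, the mean value theorem gives $|\nabla^mg_\pi(x)|\le C_m|x-x_i|^{-m}$ when $|x-x_i|\ge2\theta$. Splitting $r_\pi$ into dyadic annuli and applying Lemma 2.4(d), we obtain
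$$a_+(r_\pi)^{1/2}\le C\sum_{m\ge0}(2^m\sigma)^{-1/2}\le C\sigma^{-1/2}.\tag{4}$$
By isolation, $\mathbf f_\pi=w_\pi$. Therefore $(K/h-\lambda_\pi)w_\pi=\lambda_\pi\mathbf r_\pi$, and (1) yields
$$\sum_k\frac{(\lambda_k/h-\lambda_\pi)^2}{\lambda_\pi^2\,|\lambda_k/h|}\,(v_k^\top w_\pi)^2\le\frac C\sigma .$$
For $k\notin\mathcal I_\varepsilon$ the fraction is at least $\beta^2/\varepsilon$. These indices therefore carry mass at most $C\varepsilon/(\sigma\beta^2)=C\beta$. ∎

**Remark 3.3.** The lemma holds uniformly in $n$, but it only places $w_\pi$ near a subspace whose dimension is of order $n$. Individual eigenvectors are treated in Sections 4 and 5.

**Theorem 3.4.** *Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and let $c_*=\frac{\omega_d}{2\alpha^d}\int_\Omega p^2$. For all $n$ and all sufficiently small $\varepsilon$,*
$$\big|\,\mathbb E|\mathcal I_\varepsilon|-c_*\varepsilon^dn\,\big|\le C\varepsilon^{d+1/6}n+C.$$

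The proof is in Appendix A.2. This is the integrated form of the law $|\lambda|^{d-1}$ predicted in [5].

## 4 Localization at the Bottom of the Spectrum

In the original units, define the *spread* of $v_k$ beyond $R$ spacings by
$$s_k(R)=\sum_{i,j:\ |x_i-x_j|>Rn^{-1/d}}v_k(i)^2\,v_k(j)^2 .$$
Averaging over $i$ shows that some ball of radius $Rn^{-1/d}$ carries all but $s_k(R)$ of the squared norm of $v_k$.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, there are $\varepsilon_0,\gamma,C>0$ such that for all $n$, all $\varepsilon\le\varepsilon_0$ and all $R\ge1$,*
$$\frac1n\,\mathbb E\sum_{k\in\mathcal I_\varepsilon}s_k(R)\le CR^{-1/5}\big(\varepsilon^d+R^{-d}\big)+Cn^{-\gamma}.$$

The proof is in Appendix A.3. It works with equation (2), in which the randomness $\mu$ is local and the long-range part $A$ is deterministic. Beyond distance $L$, the operator $A$ has norm $O(L^{-d-1})$. A ball of radius $L$ has level spacing about $L^{-d}$. The spare factor $1/L$ drives an induction on scales.

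**Remark 4.2.** Fix $\varepsilon\le\varepsilon_0$ and let $R_n\to\infty$ arbitrarily slowly. By Markov's inequality, with probability tending to one, all but $o(n)$ of the eigenvectors indexed by $\mathcal I_\varepsilon$ have mass $1-o(1)$ in a single ball of radius $R_nn^{-1/d}$.

**Remark 4.3.** The eigenvalue scale is optimal up to a logarithm. With high probability, every point has at least $\log n$ neighbors within distance $C(\log n/n)^{1/d}$. One of these neighbors satisfies $v_k(j)^2\le1/\log n$. The first bound in (3) then gives
$$\|v_k\|_\infty^2\le 2/\log n+C(\log n/n)^{1/d}/|\lambda_k| .$$

## 5 Identifying the Eigenvectors

**Theorem 5.1.** *In the setting of Theorem 4.1,*
$$\frac1n\,\mathbb E\sum_{k\in\mathcal I_\varepsilon}\Big(1-\max_{i\ne j}(v_k^\top w_{ij})^2\Big)\le C\varepsilon^{d+1/13}+Cn^{-\gamma}.$$

*Proof.* Take $R=\varepsilon^{-1+1/(10d)}$. Among the pairs covered by Lemma 3.2, discard those within distance $R$ of another such pair, and call the remaining family $\mathcal P$. The expected number discarded is at most $Cn\varepsilon^{2d}R^d=Cn\varepsilon^{d+1/10}$. Theorem 3.4 and the pair count (5) in its proof give
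$$\mathbb E|\mathcal I_\varepsilon|-\mathbb E|\mathcal P|\le Cn\varepsilon^{d+1/10}+C.$$

Put $p_{k\pi}=(v_k^\top w_\pi)^2$ and $p_k=\sum_{\pi\in\mathcal P}p_{k\pi}\le1$. Since $p_{k\pi}\le\sum_{i\in\pi}v_k(i)^2$, we have $\sum_{\pi\ne\pi'}p_{k\pi}p_{k\pi'}\le s_k(R)$. Thus
$$\max_{i\ne j}(v_k^\top w_{ij})^2\ge\sum_{\pi\in\mathcal P} p_{k\pi}^2\ge p_k^2-s_k(R)\ge1-2(1-p_k)-s_k(R).$$
Lemma 3.2 gives $\sum_{k\in\mathcal I_\varepsilon}(1-p_k)\le|\mathcal I_\varepsilon|-(1-C\beta)|\mathcal P|$. Finally, $R^{-1/5}(\varepsilon^d+R^{-d})\le2\varepsilon^{d+2/25}$, so Theorem 4.1 completes the proof. ∎

Consequently, as $n\to\infty$ and then $\varepsilon\to0$, the participation ratio $\|v_k\|_4^{-4}$ tends to $2$ for all but a vanishing fraction of $k\in\mathcal I_\varepsilon$. By contrast, a Gram matrix of independent, identically distributed centered Gaussian feature vectors is orthogonally invariant, so its participation ratios are of order $n$. Such models misdescribe a positive fraction of the NTK eigenvectors in fixed dimension.

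## 6 Conclusion and Limitations

Close pairs determine both the number and the shape of the bottom eigenvectors of distance, Laplace and ReLU NTK matrices, over a positive fraction of the spectrum. This proves the strong localization predicted in [5] for the Euclidean distance.

**Limitation.** The dimension is fixed. Our bounds average over eigenvectors and give polynomial decay, with exponents that we have not optimized. Kernels with a second singularity at antipodal points are not covered. These include the geodesic distance on a sphere, also studied in [5], and the bias-free NTK on a whole sphere. We do not locate a mobility edge.

## Appendix A: Proofs

### A.1 Proof of Lemma 2.4

We use the standard pseudodifferential calculus [21, 22]. Write $F(t)=F_0(t^2)+tF_1(t^2)$ with $F_0,F_1$ smooth and $F_1(0)=-\alpha$. The integral operator $\mathcal K$ on $M$ is then classical of order $-d-1$, with principal symbol a positive multiple of $|\zeta|^{-d-1}$.

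The operator $\mathcal K$ is injective. In case (D), this is because its form is positive on nonzero mean-zero functions and negative on constants, which also gives negative index one. Being self-adjoint and elliptic, $\mathcal K$ has a classical inverse of order $d+1$, with principal symbol $c|\zeta|^{d+1}$.

We have $A=h^{d+1}\mathcal K^{-1}$. Part (a) is boundedness and Gårding's inequality on $M$, rescaled. Off the diagonal, the $j$-th derivatives of the kernel of $\mathcal K^{-1}$ are $O(|x-x'|^{-2d-1-j})$. These bounds are invariant under the rescaling, and Schur's test gives (b). Part (d) follows from (a), since $\|u\|^2_{H^s(M)}\le C(rh)^{d-2s}=C/(rh)$.

We also record the following fact.

**(U)** *In unit-size charts of $M_h$, the operators $A_1$ have symbols of order $d+1$ with principal part $c|\zeta|^{d+1}$. The symbol bounds, including those for the remainder of order $d$, are uniform in $h\le1$.*

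Indeed, a symbol $b(x,\zeta)$ rescales to $h^{d+1}b(hx,\zeta/h)$, which satisfies these bounds for $|\zeta|\ge1$. The part with $|\zeta|\le2$ has a kernel with uniformly bounded derivatives, so it is uniformly smoothing after truncation. Truncation changes the other part by a uniformly smoothing operator.

Finally, $\|u\|^2$ is comparable to the sum of squared $H^s$ norms over a unit-scale partition of unity. This gives the multiplier bound in (c). On a ball of bounded radius, $\chi_{y,r}$ is a constant plus a function that is $O(1/r)$ with all its derivatives. Since $A_1$ has range $2$, this bounds $[A_1,\chi_{y,r}]$. Schur's test bounds $[A-A_1,\chi_{y,r}]$ by $Cr^{-1}\int_1^\infty t^{-d-1}dt$. ∎

**The ReLU NTK satisfies (P).** Let $\theta_0$ be the angle between the inputs and $\Theta_0=\cos\theta_0$. The NTK with $H\ge1$ hidden layers is $\Theta_H$, where
$$\cos\theta_l=\frac{\sin\theta_{l-1}+(\pi-\theta_{l-1})\cos\theta_{l-1}}\pi,\qquad \Theta_l=\cos\theta_l+\Big(1-\frac{\theta_{l-1}}\pi\Big)\Theta_{l-1}.$$
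The function $1-\cos\theta_l=\theta_{l-1}^2/2+O(\theta_{l-1}^3)$ is analytic in $\theta_{l-1}$. So each $\theta_l$ is smooth in $\theta_0\in[0,\pi)$, with slope one at zero. Hence $F$ is smooth on $[0,2)$ and $\alpha=H(H+1)/(2\pi)$.

As power series in $\cos\theta_0$, both $\cos\theta_l$ and $\frac12-\theta_l/\pi$ have nonnegative coefficients. All even coefficients of $\cos\theta_1$ are positive, so the same is true of $\Theta_H$. If the form in (P) vanishes at $f$, then $f$ is orthogonal to all even polynomials. These are dense in $C(M)$ when $M$ has no antipodal points, so $f=0$.

### A.2 Proof of Theorem 3.4

Call a point *single* if it has no neighbor within $\varepsilon^{3/4}$. Call it *crowded* if it is neither single nor in an isolated pair. Counting triples shows that the expected numbers of crowded points, and of non-isolated pairs at distance at most $\varepsilon^{3/4}$, are $O(n\varepsilon^{5d/4})$.

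The expected number of pairs within rescaled distance $t$ is $\binom n2\omega_d(th)^d(\int p^2+O(th))$. Hence, for $t\in[\varepsilon/2,2\varepsilon]$,
$$\mathbb E\,\#\{\pi\text{ isolated}:\lambda_\pi\le t\}=c_*t^dn+O(n\varepsilon^{d+1/4}+1).\tag{5}$$

*Lower bound.* The vectors $w_\pi$ are orthonormal. Sum Lemma 3.2 over $\pi$ and apply (5) with $t=(1-\beta)\varepsilon$.

*Upper bound.* Consider uniformly bounded functions supported in balls of radius $2r$ whose centers are at least $5r$ apart. By Lemma 2.4(b), the absolute off-diagonal row sums of their $a_+$-Gram matrix are at most
$$C\sum_{m\ge0}2^{md}r^{2d}(2^mr)^{-2d-1}\le C/r.\tag{6}$$

We have $Ag_\pi=(\delta_{x_i}-\delta_{x_j})/(\sqrt2\lambda_\pi)$. Thus $a(g_\pi)=1/\lambda_\pi$ and $a(g_\pi,r_\pi)=0$. With (4), this gives $a_+(f_\pi)\le1/\lambda_\pi+C/\sigma$.

Let $\mathbf y\ne0$ vanish at the crowded points and be orthogonal to $w_\pi$ for every isolated pair with $\lambda_\pi\le(1+\beta)\varepsilon$. Split $\mathbf y=\mathbf y_1+\mathbf y_2$ orthogonally, where $\mathbf y_1=\sum c_\pi w_\pi$ and $\mathbf y_2$ is constant on each isolated pair.

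Interpolate $\mathbf y_1$ by $g_1=\sum c_\pi f_\pi$. Interpolate $\mathbf y_2$ by a combination $g_2$ of bumps $\chi_{x_i,\sigma}$ at the pairs and $\chi_{x_i,\varepsilon^{3/4}/5}$ at the single points. By (6) and Lemma 2.4(d), applied to each family,
$$a_+(g_1)\le\Big(\frac1{(1+\beta)\varepsilon}+\frac C\sigma\Big)|\mathbf y_1|^2,\qquad a_+(g_2)\le C\varepsilon^{-3/4}|\mathbf y_2|^2 .$$
The first inequality in (1) and Cauchy–Schwarz now give
$$\mathbf y^\top hK^{-1}\mathbf y\le\Big(\frac1{(1+\beta)\varepsilon}+C\varepsilon^{-3/4}\Big)|\mathbf y|^2<\frac{|\mathbf y|^2}\varepsilon .$$
By the min-max principle, $|\mathcal I_\varepsilon|$ is at most the number of constraints on $\mathbf y$. Apply (5) with $t=(1+\beta)\varepsilon$. ∎

### A.3 Proof of Theorem 4.1

Set $\delta=1/(100(d+1))$. We choose, in this order, $r_0$ small, $L_0$ large, $E_*\ge2$ large, and $\varepsilon_0\le1/E_*$ small. Call $(y,L)$ *admissible* if $L_0\le L\le r_0/h$ and $B(y,30L)\subset\Omega_h$. When $y$ and an energy $E$ are fixed, write
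$$B_r=B(y,r),\qquad \chi_r=\chi_{y,r},\qquad \eta=L^{-d-1/4},\qquad P=A-E\mu .$$
For a finite set $Y$, put $\mu_Y(u,g)=\sum_{x\in Y}u(x)\overline{g(x)}$ and $\mu_Y(u)=\mu_Y(u,u)$.

**A local problem.** Fix a smooth $\Gamma\ge0$ that vanishes on $[0,9]$, equals $t^{-d-1}$ on $[10,80]$, is positive on $[10,\infty)$, and is constant on $[100,\infty)$. Define
$$V=L^{-\delta}\,\Gamma(|\cdot-y|/L),\qquad q(u)=a(u)+\int V|u|^2,\qquad Y=X\cap B_{30L}.$$
If $f$ is supported in $B_{9L}$, then $\langle Pf,g\rangle=q(f,g)-E\mu_Y(f,g)$ for all $g$. Call $(y,L)$ *filled* if every point of $B_{25L}$ lies within $\log^2L$ of $Y$.

We need two lemmas, proved in A.4 and A.5. Their probabilities refer to a Poisson process $X$ of intensity $p(hx)\,dx$ on $\Omega_h$.

**Lemma A.1.** *An admissible $(y,L)$ is filled with probability at least $1-L^{-30d}$. If it is filled, then for all $u$,*
$$\|\chi_{10L}u\|^2\le(\log L)^C\big(a_+(u)+\mu_Y(u)\big),\tag{7}$$
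$$\|u\|^2\le CL^\delta\big(q(u)+\mu_Y(u)\big).\tag{8}$$
*In that case the problem $q(\phi,\cdot)=E'\mu_Y(\phi,\cdot)$ has $|Y|$ eigenpairs $(E_j',\phi_j)$, orthonormal for $\mu_Y$. They satisfy $E_j'>-1$ and $\|\phi_j\|^2\le CL^\delta(1+E_j')$. For $E\ge1$ and $L^{-d-1}\le t\le1/L$,*
$$\mathbb E\Big[\mathbf 1_{\rm filled}\,\#\{j:E\le E_j'<E(1+t/6)\}\Big]\le CL^dt.\tag{9}$$

**Lemma A.2.** *Let $(y,L)$ be admissible, $L\ge L_0^2$ and $E\ge E_*$. There is an event determined by $X\cap B_{10L}$, of probability at least $1-L^{-10d}$, on which there is a linear map $\mathcal C$ on $H^s$ with the following properties. The function $\mathcal Cu$ equals $u$ on $B_{3L}$, is supported in $B_{9L}$, and satisfies*
$$\|P\,\mathcal Cu\|_*+\eta\|\mathcal Cu\|\le C\big(\|\chi_{4L}Pu\|_*+\eta\|u\|\big).\tag{10}$$

**Step 1: a local bound on eigenvector mass.** Let $L\ge L_0^2$ and $L'\in\{L,L^2\}$, with $(y,L')$ admissible. Let $E$ run over the grid $\varepsilon^{-1}(1+\eta)^m\le L^2$, $m\ge0$. Put
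$$W_E=\{k:E\le E_k<E(1+\eta)\},\qquad m_k(y)=\sum_{x_i\in B_L}v_k(i)^2,\qquad T_y(E)=\sum_{k\in W_E}m_k(y).$$
Let $\mathcal G_y$ be the event that $(y,L)$ and $(y,L')$ are filled and that the event of Lemma A.2 holds at every grid energy. The grid has $O(\eta^{-1}\log L)$ points, so $\mathcal G_y$ has Poisson probability at least $1-L^{-8d}$.

The rest of this step is deterministic. It applies to the actual sample whenever $\mathcal G_y$ holds.

Let $u=\sum_{k\in W_E}c_ku_k$. By (2), $a(u)\le2E|c|^2$. By (3), $\|u\|_\infty^2\le CE|c|^2/h$. Hence $a_+(u)\le CE|c|^2$, and (7) gives
$$\|\chi_{10L}u\|^2+\|\chi_{10L'}u\|^2\le L^\delta E|c|^2 .$$
With $\mathcal T=\chi_{4L}A(1-\chi_{10L'})$, decompose
$$\chi_{4L}P\chi_{10L}u=\chi_{4L}Pu-\chi_{4L}A(\chi_{10L'}-\chi_{10L})u-\mathcal Tu .$$

For the first term, $Pu=A\sum c_k(1-E/E_k)u_k$, whose dual norm is at most $C\eta E^{1/2}|c|$. By Lemma 2.4(b), the second term has $L^2$ norm at most $CL^{-d-1}(L^\delta E)^{1/2}|c|$.

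For the third term, (3) and Minkowski's inequality give, for $x\in B_{8L}$,
$$\Big(\sum_{k:E_k\ge1}\frac{|\mathcal Tu_k(x)|^2}{E_k}\Big)^{1/2}\le C\int_{|z-y|\ge10L'}|z-y|^{-2d-1/2}dz\le C(L')^{-d-1/2}.$$
Thus the numbers $e_y(E)=(\eta^2E)^{-1}\sum_{k\in W_E}\|\mathcal Tu_k\|_2^2$ satisfy
$$\sum_Ee_y(E)\le C\Delta,\qquad \Delta:=L^{3d+1/2}(L')^{-2d-1}.\tag{11}$$
The map $c\mapsto\mathcal Tu\in L^2$ has at most $e_y(E)$ singular values above $\eta E^{1/2}$. By (10), there is therefore a subspace $\mathcal S$ of codimension at most $e_y(E)$ on which $f=\mathcal C\chi_{10L}u$ satisfies
$$\|Pf\|_*+\eta\|f\|\le C\eta(L^\delta E)^{1/2}|c| .$$

We have the two identities
$$(E_j'-E)\mu_Y(f,\phi_j)=\langle Pf,\phi_j\rangle,\qquad E\mu_Y(f,\phi_j)=a(f,\phi_j)-\langle Pf,\phi_j\rangle .$$
Together they imply, for $c\in\mathcal S$,
$$|\mu_Y(f,\phi_j)|^2\le CL^{2\delta}z_j(E)|c|^2,\qquad z_j(E)=\frac{\eta^2E(1+E_j')}{(E_j'-E)^2+\eta^2E^2}.$$

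Now $T_y(E)$ is the trace of the form $c\mapsto\sum_{x_i\in B_L}|u(x_i)|^2$. This form is at most $|c|^2$. Since $f=u$ on $B_L$, it is also at most $\mu_Y(f)=\sum_j|\mu_Y(f,\phi_j)|^2$, a sum of forms of rank at most one. Taking traces on $\mathcal S^\perp$ and on $\mathcal S$ gives
$$T_y(E)\le e_y(E)+CL^{2\delta}Z_y(E),\qquad Z_y(E):=\mathbf 1_{(y,L)\text{ filled}}\sum_jz_j(E).\tag{12}$$
The variable $Z_y(E)$ depends only on $X\cap B_{30L}$.

**Step 2: Poisson expectations.** If $E_j'\notin[E/2,2E]$, then $z_j(E)\le C\eta^2$. Split $[E/2,2E]$ into intervals of relative length $\eta$. On the $m$-th interval from $E$ we have $z_j(E)\le C/(1+m^2)$. So (9) gives
$$\mathbb EZ_y(E)\le C\eta L^d.\tag{13}$$

Next, $\sum_Ez_j(E)\le C$ for every $j$, and $\sum_Ez_j(E)\le C\eta$ if $E_j'<1/(2\varepsilon)$. Place bumps $\chi_{x,C'\varepsilon}$ at the points of $Y$ that have no neighbor within $5C'\varepsilon$. If $C'$ is a large constant, (6) and Lemma 2.4(d) give $q<\mu_Y/(2\varepsilon)$ on their span. Hence $\#\{j:E_j'\ge1/(2\varepsilon)\}$ is at most the number of other points of $Y$, which has mean $O(\varepsilon^dL^d)$. Therefore
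$$\sum_E\mathbb EZ_y(E)\le C(\varepsilon^dL^d+1).\tag{14}$$

**Step 3: two distant balls.** Let $y,y'$ be as in Step 1, with $|y-y'|\ge60L$. Put
$$S(y,y')=\sum_{k:\,1/\varepsilon\le E_k\le L^2}m_k(y)\,m_k(y').$$
The window $W_E$ contributes at most $\min(T_y,T_{y'},T_yT_{y'})$. If $T\le e+Z$ and $T'\le e'+Z'$, with all terms nonnegative, then $\min(T,T',TT')\le2e+2e'+4ZZ'$. So (11) and (12) give
$$S(y,y')\le C\Delta+CL^{4\delta}\sum_EZ_y(E)Z_{y'}(E)+|X\cap B(y,L)|\,\mathbf 1_{(\mathcal G_y\cap\mathcal G_{y'})^c}.$$

The right side depends only on the points in $B(y,30L')\cup B(y',30L')$. For small $r_0$, this set has sampling probability $b\le1/2$. On configurations of $m$ points in the set, the law of the sample has density
$$\frac{\mathbb P(\mathrm{Poi}(n(1-b))=n-m)}{\mathbb P(\mathrm{Poi}(n)=n)}\le C$$
with respect to the Poisson law. We may therefore take Poisson expectations, under which $Z_y$ and $Z_{y'}$ are independent. Using (13) and (14), and Cauchy–Schwarz for the last term, we obtain
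$$\mathbb ES(y,y')\le C\Delta+CL^{-1/5}(\varepsilon^dL^d+1).\tag{15}$$

**Step 4: summing over distances.** By increasing $C$, we may assume that $R$ and $n$ are large. For $\rho=R,2R,4R,\dots\le C/h$, consider the terms of $\sum_{k\in\mathcal I_\varepsilon}s_k(R)$ with $\rho<|x_i-x_j|\le2\rho$. The scales $L,L'$ are chosen below.

By Theorem 3.4, indices with $E_k>L^2$ contribute at most $CnL^{-2d}+C$ in expectation. Since $\sum_kv_k(i)^2=1$, points within $32L'$ of $M_h\setminus\Omega_h$ contribute at most $CnhL'$. Cover the other points by balls of radius $L$ centered on a net. The remaining terms are then bounded by a sum of $C(n/L^d)(\rho/L)^d$ quantities $S(y,y')$.

If $\rho\le h^{-1/4}$, take $L=\rho/100$ and $L'=L^2$. Then $\Delta\le1/L$, and by (15) the total at this scale is at most
$$Cn\rho^{-1/5}(\varepsilon^d+\rho^{-d})+Cnh\rho^2+C .$$

If $\rho>h^{-1/4}$, take $L=L'=\rho^{1-\kappa}$ with $\kappa=1/(20(d+1))$. Then $hL\le C\rho^{-\kappa}\le r_0$ and $\Delta=L^{d-1/2}$. The total at this scale is at most
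$$Cn\rho^{\kappa d}L^{-1/5}+Cn\rho^{-\kappa}+C\le Cn\rho^{-\kappa}.$$

Summing over $\rho$ proves the theorem with $\gamma=\kappa/(4d)$. ∎

### A.4 Proof of Lemma A.1

A union bound over $CL^d$ balls shows that filling fails with probability at most $CL^de^{-c\log^{2d}L}\le L^{-30d}$.

**Coercivity.** We prove (7) and (8) for every finite set $Y$ that comes within $2\log^2L$ of each point of $B_{25L}$.

We use the following sampling inequality [2, Theorem 4.1], rescaled. If $U\subset\mathbb R^d$ is a ball of radius $r$ and $Y\cap U$ has fill distance at most $b\le cr$ in $U$, then
$$\|u\|_{L^2(U)}^2\le C\Big(b^{2s}|u|_{H^s(U)}^2+b^d\sum_{x\in Y\cap U}|u(x)|^2\Big).$$
Here $|u|_{H^s(U)}$ is the top-order seminorm.

Use orthogonal projection onto the tangent space at $y$ as a chart, and let $U$ have radius $22L$. Lemma 2.4(a) and scaling give $|u|_{H^s(U)}^2\le Ca_+(u)$. Also $\|\chi_{10L}u\|\le C(|u|_{H^s(U)}+\|u\|_{L^2(U)})$. This proves (7).

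Since $V\ge cL^{-\delta}$ outside $B_{10L}$, it follows that
$$\|u\|^2\le CL^\delta\Big(a_+(u)+\mu_Y(u)+\int V|u|^2\Big).$$
The term $a_+(u)-a(u)\le CL^{-d-1}\|u\|^2$ can be absorbed, which proves (8).

Thus $q+\mu_Y$ is an inner product on $H^s$. Diagonalizing the finite-rank form $\mu_Y$ with respect to it gives the eigenpairs and their bounds.

**A dilation inequality.** Let $\xi$ be the vector field $\chi_{80L}\sum_lz_l\partial_{z_l}$, where $z_l$ are the chart coordinates, and let $\Phi_t$ be its flow. Let $\psi=\psi_0(1-\chi_{40L})$ for a large constant $\psi_0$, and put $\mathcal D=\xi\cdot\nabla+\psi$. We claim that for smooth $u$,
$$2\operatorname{Re}a(\mathcal Du,u)\ge\tfrac12a(u)-CL^{-d-1}\|u\|_2^2.\tag{16}$$

Rescale by $L$. This replaces $h$ by $hL\le r_0$ and reduces the claim to $L=1$, where $\xi$ and $\psi$ have bounded derivatives. By the kernel bounds in A.1, $(A-A_1)\mathcal D$ is bounded on $L^2$. The principal symbol of $A_1\mathcal D+\mathcal D^*A_1-\frac12A_1$ is
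$$c|\zeta|^{d+1}\Big[(d+1)\langle\nabla_{\hat\zeta}\xi,\hat\zeta\rangle-\operatorname{div}\xi+2\psi-\tfrac12\Big],\qquad\hat\zeta=\zeta/|\zeta| .$$
On $B_{80}$ we have $\nabla\xi=I+O(r_0)$, so the bracket is at least $1/4$. Elsewhere $\psi=\psi_0$, and the same bound holds for large $\psi_0$. Gårding's inequality, with uniform constants by (U), proves (16).

For the potential,
$$2\operatorname{Re}\int V\,\mathcal Du\,\bar u=\int\big(2\psi V-\operatorname{div}(V\xi)\big)|u|^2 .$$
Between radii $10L$ and $80L$, the power law of $\Gamma$ gives $-\operatorname{div}(V\xi)=(1+O(r_0))V$. Beyond radius $80L$, the term $2\psi_0V$ dominates. So the weight is at least $V/2$ outside $B_{10L}$, and at least $V/2-CL^{-\delta}$ inside.

By (7) and (8), this error and the error in (16) total at most $\frac16(q(u)+\mu_Y(u))$ when $L_0$ is large. Hence, for every $Y$ as in the coercivity step,
$$2\operatorname{Re}q(\mathcal Du,u)\ge\tfrac13q(u)-\tfrac16\mu_Y(u).\tag{17}$$

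**Counting eigenvalues.** For any finite set $Y$, let $N_Y(E)$ be the negative index of $q-E\mu_Y$. Adding or deleting a point changes it by at most one. Now let $Y=X\cap B_{30L}$. In the filled case, $N_Y(E)=\#\{j:E_j'<E\}$.

Let $U_tu=\exp(\int_0^t\psi\circ\Phi_\tau\,d\tau)\,u\circ\Phi_t$ be the group generated by $\mathcal D$. Assume filling, and let $0\le\tau\le t\le1/L$. The flow moves the points of $Y$ by $O(1)$, within the region where $\psi=0$. So (17) applies to the set $\Phi_{t-\tau}Y$, and
$$\mu_{\Phi_{t-\tau}Y}(U_\tau u)=\mu_{\Phi_tY}(u)=:m$$
does not depend on $\tau$. Therefore $\frac d{d\tau}q(U_\tau u)\ge\frac13q(U_\tau u)-\frac m6$.

If $q(u)\ge Em$ with $E\ge1$, integration gives $q(U_tu)\ge E(1+t/6)m$. Also $m=\mu_Y(U_tu)$. Thus $U_t^{-1}$ maps negative subspaces of $q-E(1+t/6)\mu_Y$ to negative subspaces of $q-E\mu_{\Phi_tY}$. Since smooth functions are dense,
$$N_Y\big(E(1+t/6)\big)\le N_{\Phi_tY}(E).$$

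Both $Y$ and $\Phi_tY$ are Poisson processes. The flow has Jacobian $1+O(t)$, changes $p$ by $O(t)$, and changes the ball by a set of volume $O(L^dt)$. So their intensities differ by $O(L^dt)$ in total variation, and they can be coupled to differ in $O(L^dt)$ points on average. Consequently,
$$\mathbb E\big[N_{\Phi_tY}(E)-N_Y(E)\big]\le CL^dt .$$
The difference is bounded in modulus by $|Y|$, and $\mathbb E[|Y|\mathbf 1_{\text{not filled}}]\le CL^{-14d}$. This proves (9). ∎

### A.5 Proof of Lemma A.2

Fix $E\ge E_*$. Call $(y,L)$ *good* if
$$\|\chi_Lu\|\le L^{d+1/8}\|\chi_{4L}Pu\|_*+L^{-1/8}\|u\|\qquad\text{for all }u\in H^s.\tag{18}$$
This event depends only on $X\cap B_{8L}$. We prove the following statement by induction on the scale.

**(H$_L$)** *Every admissible $(y,L)$ is good with probability at least $1-L^{-1/20}$.*

The map $\mathcal C$ is constructed within the induction.

**Step 1: the scales $L_0\le L\le L_0^2$.** With probability at least $1-CL^{-d}$, the pair $(y,L)$ is filled and no two points of $X\cap B_{3L}$ are within $L^{-2}$ of each other. Assume this event.

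Let $f$ be supported in $B_{2L}$. Disjoint bumps give a function $g$ with $g=f$ on $X$ and $\|g\|^2\le C(L_0)\mu_Y(f)$. By (8),
$$\begin{aligned}\operatorname{Re}\langle Pf,f-2g\rangle&=a(f)+E\mu_Y(f)-2\operatorname{Re}a(f,g)\\&\ge cL^{-\delta}\|f\|^2+\frac{E-1}{C(L_0)}\|g\|^2-C\|f\|\|g\| .\end{aligned}$$
If $E_*$ is large in terms of $L_0$, this is at least $c'L^{-\delta}(\|f\|+\|g\|)^2$. Hence $\|f\|\le CL^\delta\|Pf\|_*$.

Take $f=\chi_Lu$. Then $Pf=\chi_L\chi_{4L}Pu+[A,\chi_L]u$, and Lemma 2.4(c) gives (18).

**Step 2: constructing $\mathcal C$.** Let $L\ge L_0^2$ and $\ell=L^{1-\delta}$, and assume (H$_\ell$). Take a maximal $\ell/2$-separated net of $M_h$. It has at most $CL^{d\delta}$ points $z$ in $B_{9L}$, and each such $(z,\ell)$ is admissible. Call $z$ *bad* if $(z,\ell)$ is not good.

Let $J=400d$. By independence, the probability that $B_{9L}$ contains $J$ bad net points at mutual distances above $16\ell$ is at most
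$$\big(CL^{d\delta}\ell^{-1/20}\big)^J\le L^{-J/40}=L^{-10d}.$$
Assume this does not happen. The bad points then lie in fewer than $J$ balls of radius $16\ell$. So there are intervals $I_1\subset[3L,4L]$ and $I_2\subset[8L,9L]$, each of length $L/(2J)$, such that no net point with $|z-y|\in I_1\cup I_2$ is bad.

By Lemma 2.4, there is a constant $C_2$ with $\langle(A_1+C_2)u,u\rangle\ge c\|u\|^2$. Define
$$\widetilde P=A_\ell-E\mu-i\eta(A_1+C_2).$$
This operator has range $2\ell$. Since $\ell^{-d-1}\le\eta$, we have $\|(\widetilde P-P)u\|_*\le C\eta\|u\|$. Its imaginary part is coercive, so by Lax–Milgram it has an inverse $H^{-s}\to H^s$ of norm at most $C/\eta$.

Suppose that $(z,\ell)$ is good and $\widetilde Pg=0$ on $B(z,9\ell)$. By finite range, $\chi_{z,4\ell}\widetilde P\chi_{z,10\ell}g=0$. Apply (18) to $\chi_{z,10\ell}g$, and then use a partition of unity on the net:
$$\|\chi_{z,\ell}g\|\le\big(C\eta\ell^{d+1/8}+\ell^{-1/8}\big)\|\chi_{z,10\ell}g\|\le\tfrac12\max_{|z'-z|\le21\ell}\|\chi_{z',\ell}g\|.\tag{19}$$

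Given $u$, put
$$f=\widetilde P^{-1}\chi_{4L}\widetilde Pu,\qquad Q=\|\chi_{4L}Pu\|_*+\eta\|u\| .$$
Then $\eta\|f\|\le CQ$. Moreover $\widetilde P(u-f)=0$ in $B_{4L}$, and $\widetilde Pf=0$ outside $B_{8L}$.

For $m=1,2$, let $\varphi_m$ be a smooth radial cutoff that falls from $1$ to $0$ over a width $\ell$ at the midpoint of $I_m$. Define
$$\mathcal Cu=\varphi_1(u-f)+\varphi_2f .$$
This is linear in $u$, equals $u$ on $B_{3L}$, and is supported in $B_{9L}$. It satisfies $\eta\|\mathcal Cu\|\le CQ$ and
$$\widetilde P\,\mathcal Cu=\chi_{4L}\widetilde Pu+[\widetilde P,\varphi_1](u-f)+[\widetilde P,\varphi_2]f .$$

The commutators do not involve $E\mu$ and are uniformly bounded. Each depends only on the values of its argument within $4\ell$ of the middle sphere of its shell. Starting there, (19) can be iterated $cL^\delta$ times inside the shell. The two commutator terms therefore have dual norm at most
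$$CL^{d\delta}2^{-cL^\delta}(\|u\|+\|f\|)\le\eta(\|u\|+\|f\|)\le CQ .$$
Replacing $\widetilde P$ by $P$ costs at most another $CQ$. This proves (10).

**Step 3: closing the induction.** Let $t=L^{-d-1/12}$. By Lemma A.1, with probability at least $1-CL^{-1/12}$, the pair $(y,L)$ is filled and no $E_j'$ lies in $[E(1-t),E(1+t)]$.

Relative to the inner product $q+\mu_Y$, the form $q-E\mu_Y$ has spectrum consisting of $1$ and the numbers $(E_j'-E)/(E_j'+1)$. On the event above, all of these have modulus at least $t/2$. By (8), every $f$ supported in $B_{9L}$ then satisfies
$$\|f\|\le CL^\delta t^{-1}\|Pf\|_* .$$
Taking $f=\mathcal Cu$ and using (10), we obtain
$$\|\chi_Lu\|\le C\|\mathcal Cu\|\le CL^{d+1/10}\|\chi_{4L}Pu\|_*+CL^{-3/20}\|u\| .$$
For large $L_0$ this implies (18). The failure probability is at most $CL^{-1/12}+L^{-10d}\le L^{-1/20}$.

Thus (H$_\ell$) implies (H$_L$). Together with Step 1, this proves (H$_L$) at every admissible scale, and Step 2 then gives the lemma. ∎
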